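# Read-k DNF Formulas Have the Spectrum of Tribes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klivans, Lee and Wan proved Mansour's conjecture for random and constant-read DNF formulas by comparing them with the tribes function. We ask whether the comparison is exact. For tribes, a typical Fourier coefficient of degree $j$ has magnitude about $4^{-j}$. We show that the same law holds for every DNF formula of width $w$, read $k$ and total influence $I$ with $\log(kw)=o(I/\log^2 w)$. In particular, the spectral entropy of such a formula is $(4+o(1))I$.

For small-read formulas with terms of equal length, and for random formulas, we find the exact asymptotic tradeoff between sparsity and error. The optimal form of Mansour's bound for the first class is $t^{2\log_2(1/\epsilon)}$.

We also show that polynomially small bias fools polynomial-size DNF formulas of read up to $2^{\sqrt{\log n/\log\log n}}$, for any constant error. The resulting $O(\log n)$ seed length was previously known for constant read.

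## 1 Introduction

Let $f=T_1\vee\cdots\vee T_t$ be a DNF formula on $\{0,1\}^n$. It has *width* $w$ if each term has at most $w$ literals, and it is *read-$k$* if each variable occurs in at most $k$ terms. The squared Fourier coefficients of $F=1-2f$ form a probability distribution. A set $\mathbf S$ drawn from it is called the *spectral sample*. The *spectral entropy* and *total influence* of $f$ are

$$H=\mathbf E\log\frac1{\hat F(\mathbf S)^2},\qquad I=\mathbf E|\mathbf S|.$$

Two well-known conjectures say that $\hat F(\mathbf S)$ is usually not too small. Mansour [Man94] conjectured that $t^{O(\log 1/\epsilon)}$ coefficients carry all but $\epsilon$ of the weight. Friedgut and Kalai [FK96] conjectured that $H=O(I)$ for all Boolean functions.

In 2010, Klivans, Lee and Wan [KLW10] proved Mansour's conjecture for random formulas and for constant read. Their guide was the *tribes* function, an OR of disjoint terms of equal length. For read-$k$ formulas they introduced a greedy count $z_f$ of disjoint satisfied terms, designed to imitate the number of satisfied tribes.

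That work and its successors prove upper bounds, and only up to constant factors in the exponent. Tribes itself obeys an exact law: $|\hat F(\mathbf S)|\approx4^{-|\mathbf S|}$, so that $H\approx4I$. In a read-$k$ formula, a term may have many near-duplicates that tend to be satisfied along with it, and their coefficients may reinforce or cancel. We ask:

> Can overlapping terms produce a spectrum of a different shape, or is the law of tribes universal?

### 1.1 Our Results

The law is universal until the read is nearly exponential in the influence. Logarithms are base 2, implied constants are absolute, and $m:=\log(2kw)$.

**Theorem 1.** *For every read-$k$ DNF formula of width $w$,*

$$\mathbf E\left|\,\log\frac1{|\hat F(\mathbf S)|}-2|\mathbf S|\,\right|=O\big((\sqrt{mI}+m)\log 2w\big).$$

The proof shows that, apart from $O(\sqrt{mI}+m)$ variables on average, the spectral sample consists of half of each of a few disjoint terms. It also gives a two-sided entropy–influence relation.

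**Theorem 2.** *For every read-$k$ DNF formula of width $w$,*

$$4I-O(m)\ \le\ H\ \le\ 4I+O\big((\sqrt{mI}+m)\log 2w\big).$$

*In particular, $H=(4+o(1))I$ whenever $m=o(I/\log^2 2w)$.*

Parity on $w$ variables has $k=2^{w-1}$, $I=w$ and $H=0$. So the $O(m)$ loss in the lower bound cannot be replaced by $o(m)$, and the range of $m$ is optimal up to the factor $\log^2 2w$.

Next we determine the exponent in Mansour's conjecture. Let $\mathrm{err}_f(N)$ be the minimum of $\mathbf E[(f-p)^2]$ over all $p$ with at most $N$ nonzero Fourier coefficients.

**Theorem 3.** *Consider a sequence of read-$k$, $t$-term DNF formulas whose terms have length exactly $w$. Suppose that $w\to\infty$, $\log k=o(w/\log^2w)$, and $\Pr[f=0]\to e^{-\lambda}$ with $0<\lambda<\infty$. Then for every fixed $c>0$ that is not an even integer,*

$$\mathrm{err}_f(t^c)\ \longrightarrow\ e^{-2\lambda}\sum_{j>c/2}\frac{\lambda^j}{j!}.$$

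*The same holds in probability, with $\lambda=1$, for $t=2^w$ independent uniformly random terms of length $w$ on $n\ge w^3$ variables.*

Thus the limiting tradeoff depends only on the acceptance probability. The $j$th summand equals $2^{-j}\Pr[\mathrm{Poisson}(2\lambda)=j]$. The limit is therefore always below $2^{-\lceil c/2\rceil}$, and it is within a factor $O(\sqrt{c+1})$ of this when $2\lambda=\lceil c/2\rceil$. So for fixed $\epsilon$ and large $w$, a polynomial with $t^{2\log(1/\epsilon)}$ coefficients achieves error $\epsilon$, and no constant below 2 works for all $\epsilon$.

Finally, the count $z_f$ gives a pseudorandom generator in which the read costs only an additive term.

**Theorem 4.** *Let $t\ge2$, $0<\epsilon\le1/2$ and $\ell=\log(1/\epsilon)\cdot\log(2k\log(t/\epsilon))$. There is a $\beta$ with*

$$\log(1/\beta)=O\big(\log t\cdot\log(1/\epsilon)+\ell^2\log\ell\big)$$

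*such that every $\beta$-biased distribution $\epsilon$-fools every read-$k$ DNF formula with $t$ terms. This gives an explicit generator with seed length $O(\log(n/\beta))$.*

For $t=\mathrm{poly}(n)$ and constant $\epsilon$, the seed length is $O(\log n)$ for all $k\le2^{\sqrt{\log n/\log\log n}}$.

### 1.2 Related Work

Lecomte and Tan [LT21] proved concentration on $t^{O(\log\log k)}$ coefficients for constant error. Wu and Peng, and Gajulapalli and Saraogi, recently proved Mansour's bound for read up to $t^{O(1/\log\log t)}$. Theorem 3 does not enlarge that class. In a somewhat smaller class, it identifies the constant in the exponent and gives a matching lower bound for every formula.

For entropy, Shmalo [Shm26] proved $H\le(41+7\log k)I$, and Correia proved $H=O(I\log\log 4k)$. In its range, Theorem 2 replaces these factors by $4+o(1)$ and makes the inequality an asymptotic equality. (The results of Wu–Peng, Gajulapalli–Saraogi and Correia are quoted from the account in [Ghe26, §1.4].)

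The best previous generator we know of for read-$k$ formulas is due to Servedio and Tan [ST19]. Its seed length is $\mathrm{poly}(k,\log(1/\epsilon))\cdot\log t+O(\log n)$. At $k=t$ and constant error, Theorem 4 matches the bias that De *et al.* [DETT10] require for general DNF formulas, and we use their theorem as a black box.

Several other ingredients have precedents. Coefficients are related to covers by terms in [Sha18, LT21]. Shmalo splits a derivative among the gates containing a variable and shows that the spectral sample has a large intersection with a rare gate. The count $z_f$, which adapts a construction of Razborov [Raz08], and its use for sandwiching are from [KLW10]. The main new step is Lemma 8, which loses no constant factor.

### 1.3 Our Approach

**A Basic Example.** Take $2^w$ disjoint terms of length $w$. A set that meets $d$ of them, for bounded $d$, has a coefficient of order $2^{-dw}$. The spectral sample picks a few terms and a random subset of each. Its size is therefore about $dw/2$, which explains the base 4.

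**Overlapping terms.** We select well-separated elements of $\mathbf S$, called *leaders*. At a cost of a factor $k$ per leader, the coefficient $\hat F(\mathbf S)$ can be attributed to one term through each leader. This cost is small enough that $\mathbf S$ must still contain about half of each of these terms.

The difficulty is that $\mathbf S$ could contain many further variables, contributed by near-duplicates. We rule this out by counting. A telescoping sum shows that the expected total length of the leaders' terms is at least $2I-O(m)$. Half of these variables already account for almost all of $\mathbf E|\mathbf S|=I$, so there is little room for others.

## 2 Preliminaries

We identify a term with its indicator function, and also with its set of variables. Two terms *overlap* if they share a variable and are *disjoint* otherwise. We may assume that terms are nonempty and repeat no variable, and that every variable occurs in some term.

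### 2.1 The Fourier spectrum

Let $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$ and $\hat h(S)=\mathbf E[h\chi_S]$. The spectral norm $\|h\|_1=\sum_S|\hat h(S)|$ is submultiplicative and equals 1 for a term. Write $g=1-f$, so that $\hat F(S)=2\hat g(S)$ for $S\neq\emptyset$.

Let $\mathrm{piv}(x)$ count the coordinates whose flip changes $f(x)$ from 1 to 0. Then $I=2\,\mathbf E[\mathrm{piv}]$. Each such coordinate lies in every satisfied term, so $I\le2w$.

**Fact 5** ([Man95]; see [LT21, Lemma 11]). *If $G:\{0,1\}^n\to\{0,1\}$ is a DNF or CNF formula of width $w$, then $\sum_{|S|=j}|\hat G(S)|\le(11w)^j$ for all $j\ge0$.*

### 2.2 Distances in a read-k formula

Join two variables if they occur in a common term. The distance between two sets of variables is the least graph distance between their elements. Put

$$\Delta=2kw=2^m,\qquad M=\sum_T2^{-|T|}.$$

A ball of radius 1 has at most $kw$ variables. Hence at most $\Delta^{a+1}$ variables, and at most $\Delta^{a+1}$ terms, lie within distance $a$ of a given term. We use this bound throughout.

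**Lemma 6.** *We have $\Pr[f=0]\le e^{-M/(kw)}$. If $M>\Delta^2$, then $I=O(1)$.*

*Proof.* Each term overlaps fewer than $kw$ others, so the terms split into $kw$ classes of pairwise disjoint terms. Some class has total probability at least $M/(kw)$, and independence gives the first claim.

If $\mathrm{piv}(x)>0$, then $x$ satisfies some term $T$ and no term disjoint from $T$. The terms disjoint from $T$ have total probability at least $M-kw$. With $v=M/(kw)$, the first claim gives $I\le2wMe^{1-v}$. If $M>\Delta^2$, then $v>4kw$, so $I\le2v^3e^{1-v}=O(1)$. ∎

## 3 Counting the leaders of the spectral sample

Let $w_i$ be the length of the shortest term containing variable $i$. Number the variables so that $w_1\ge\cdots\ge w_n$, and let

$$J_i=\{j<i:\mathrm{dist}(i,j)\le3\}.$$

**Definition 7.** *A variable $i$ is* long *if $w_i\ge60m$, except that no variable is long when $M>\Delta^2$. A* leader *of a set $S$ is a long variable $i\in S$ with $S\cap J_i=\emptyset$. The set of leaders is $\Lambda(S)$.*

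Distinct leaders of a set are at distance at least 4.

**Lemma 8.** *We have $\mathbf E|\Lambda(\mathbf S)|=O(1)$ and $\mathbf E\sum_{i\in\Lambda(\mathbf S)}w_i\ge2I-O(m)$.*

*Proof.* By Lemma 6 we may assume $M\le\Delta^2$. We treat both claims together, using weights $\omega_i$ that vanish unless $i$ is long. On long variables, take $\omega_i=1$ for the first claim and $\omega_i=w_i$ for the second. In both cases $\omega_1\ge\cdots\ge\omega_n$.

*An exact formula.* Let $x,x'$ be independent and uniform. Let $x^J$ be $x$ with the coordinates in $J$ taken from $x'$, and put

$$\delta_i=f(x^{J_i})-f(x^{J_i\cup\{i\}}).$$

Since $\mathbf E[f(x)f(x^J)]=\sum_{S\cap J=\emptyset}\hat f(S)^2$, a long variable $i$ is a leader of $\mathbf S$ with probability $4\,\mathbf E[f(x)\delta_i]$.

Let $\gamma_i(x)$ indicate that $f(x)=1$ and that every satisfied term is within distance 2 of $i$. Then $f-\gamma_i$ is the OR of the terms farther from $i$, so it does not depend on $x_i$. Exchanging $x_i$ and $x_i'$ negates $\delta_i$, so $\mathbf E[(f-\gamma_i)(x)\,\delta_i]=0$. Therefore

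$$\mathbf E\sum_{i\in\Lambda(\mathbf S)}\omega_i=4\,\mathbf E[\Sigma],\qquad\text{where }\Sigma=\sum_i\omega_i\gamma_i(x)\delta_i.\tag{1}$$

If $f(x)=0$ then $\Sigma=0$. If $x$ satisfies a term $T$, only variables within distance 2 of $T$ contribute. So $|\Sigma|\le\Delta^4$ always.

*Discarding coincidences.* The *hybrids* of a term $T$ are $x$, $x'$, and the strings $x^{J_i}$ and $x^{J_i\cup\{i\}}$ for $i$ within distance 2 of $T$. There are at most $\Delta^5$ of them, and each is uniformly distributed. Call $(x,x')$ *bad* if there are terms $T,T'$ within distance 5 for which one of the following holds:

- (a) $|T'|>|T|+20m$, and a hybrid of $T$ satisfies $T'$.
- (b) $|T'|\ge20m$, the two terms are disjoint, $x$ satisfies $T$, and a hybrid of $T$ satisfies $T'$.
- (c) $|T'|\ge20m$, $x$ satisfies $T$, and $x'$ satisfies $T'$.

For fixed terms and a fixed hybrid, each event has probability at most $2^{-|T|}\Delta^{-20}$. So a pair is bad with probability at most $3M\Delta^6\Delta^5\Delta^{-20}\le3\Delta^{-7}$. Bad pairs thus contribute $O(1)$ to $\mathbf E|\Sigma|$ and to $\mathbf E[\mathrm{piv}]$.

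By (1) and $I=2\,\mathbf E[\mathrm{piv}]$, it suffices to prove two inequalities for every pair that is not bad: $\Sigma\le1$ for the first weights, and $\Sigma\ge\mathrm{piv}(x)-80m$ for the second. Both are clear if $f(x)=0$, so let $x$ satisfy a term $T$.

*Two cases where the sum vanishes.* Suppose $|T|<40m$. If $i$ is long and within distance 2 of $T$, then by (a) no hybrid of $T$ satisfies a term containing $i$, so $\delta_i=0$. Hence $\Sigma=0$, while $\mathrm{piv}(x)<40m$.

Now let $|T|\ge40m$. By (a) with the two terms exchanged,

$$|T'|\ge|T|-20m\ge20m\quad\text{for every }T'\text{ within distance 5 of }T.\tag{2}$$

Suppose $x$ also satisfies a term disjoint from $T$. Then $\mathrm{piv}(x)=0$. By (b), that term is at distance more than 5 from $T$, so every $\gamma_i(x)$ is zero and $\Sigma=0$.

*Telescoping.* In the remaining case, every term satisfied by $x$ overlaps $T$. Let $h$ be the OR of all terms overlapping $T$, including $T$ itself, and let $B$ be their set of variables.

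Take $i$ within distance 2 of $T$. The two hybrids in $\delta_i$ differ from $x$ only within distance 5 of $T$. They satisfy no term disjoint from $T$: farther terms are unchanged, and nearer ones are excluded by (b). So $f=h$ on both hybrids. In particular, $\delta_i=0$ if $i\notin B$.

If $i\in B$, then $\gamma_i(x)=1$. Since $B$ has diameter at most 3, we also have $J_i\cap B=[i-1]\cap B$. Consequently

$$\Sigma=\sum_{i\in B}\omega_i\big(h(x^{[i-1]})-h(x^{[i]})\big).$$

We have $h(x)=1$, and $h(x')=0$ by (c). So the nonzero differences read $+1,-1,\dots,+1$ in order. The weights are nonincreasing, which gives

$$\min_{i\in B}\omega_i\le\Sigma\le\max_{i\in B}\omega_i.$$

For the first weights, this shows $\Sigma\le1$. For the second, (2) shows that every $i\in B$ has $\omega_i\ge w_i-60m\ge|T|-80m\ge\mathrm{piv}(x)-80m$. ∎

## 4 The Size of a Typical Coefficient

A *frame* $\tau$ consists of a set $\Lambda$ of long variables at pairwise distance at least 4, together with a term containing $i$ for each $i\in\Lambda$. These terms are pairwise disjoint. Write $R$ for their union, $d=|\Lambda|$ and $r=|R|$. Then

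$$\sum_\tau\Delta^{-3d}2^{-r}\le2.\tag{3}$$

Indeed, if $M>\Delta^2$ there is only the empty frame. Otherwise the sum is at most $\prod_T(1+\Delta^{-3}2^{-|T|})^{|T|}\le e^{wM/\Delta^3}\le2$.

**Lemma 9.** *Each frame $\tau$ has an associated width-$w$ CNF formula $G_\tau$ on the variables outside $R$, such that the following holds. For every $S\ne\emptyset$, some frame $\tau$ with $\Lambda=\Lambda(S)$ satisfies*

$$|\hat F(S)|\le2k^d\,2^{-r}\,|\hat G_\tau(S\setminus R)|.$$

*Proof.* Fix $\Lambda$, and for $i\in\Lambda$ let $B_i$ be the OR of the terms containing $i$. Write $g=G_0\prod_{i\in\Lambda}(1-B_i)$, where $G_0$ says that all other terms are false. Only the factor $1-B_i$ depends on $x_i$. So for $S\supseteq\Lambda$, the coefficient $\hat g(S)$ equals, up to sign, the coefficient of $G_0\prod_iB_i$ at $S$.

Split each $B_i$ according to its first satisfied term. This writes $G_0\prod_iB_i$ as a sum over the at most $k^d$ frames on $\Lambda$. The summand for $\tau$ is the product of its terms with a conjunction of negated terms. Substituting the values forced on $R$ into that conjunction defines $G_\tau$. The summand's coefficient at $S$ has magnitude $2^{-r}|\hat G_\tau(S\setminus R)|$. Choose the frame for which this is largest. ∎

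Fix such a frame for each $S\ne\emptyset$, and give $\emptyset$ the empty frame. Then $d$, $r$ and $R$ become functions of $\mathbf S$. Define the *imbalance* $u=r/2-|\mathbf S\cap R|$ and the number of *stray* variables $s=|\mathbf S\setminus R|$, so that

$$|\mathbf S|=r/2-u+s.\tag{4}$$

Lemma 8 gives

$$\mathbf E[d]=O(1),\qquad\mathbf E[r]\ge2I-O(m).\tag{5}$$

**Lemma 10.** *Both $\mathbf E|u|$ and $\mathbf E[s]$ are $O(\sqrt{mI}+m)$.*

*Proof.* For $\theta>0$ and a set $R$ of size $r$,

$$\sum_{A\subseteq R}e^{\theta|r/2-|A||}\le2\cdot2^r\cosh(\theta/2)^r\le2\cdot2^re^{\theta^2r/8}.$$

Apply Lemma 9 to each $S\neq\emptyset$, and enlarge the sum to all frames and all values of $S\cap R$ and $S\setminus R$. By Parseval's identity for $G_\tau$ and (3),

$$\mathbf E\Big[\Delta^{-5d}e^{\theta|u|-\theta^2r/8}\Big]\le1+\sum_\tau\Delta^{-5d}\cdot4k^{2d}4^{-r}\cdot2\cdot2^r\le17.$$

Jensen's inequality and (5) now give $\theta\,\mathbf E|u|\le\theta^2\,\mathbf E[r]/8+O(m)$. Optimizing $\theta$ yields $\mathbf E|u|=O(\sqrt{m\,\mathbf E[r]})$.

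By (4), $\mathbf E[r]\le2I+2\,\mathbf E|u|$. Hence $\mathbf E[r]=O(I+m)$, which proves the bound on $\mathbf E|u|$. Finally, (4) and (5) give

$$\mathbf E[s]=I-\mathbf E[r]/2+\mathbf E[u]\le O(m)+\mathbf E|u|.\qquad∎$$

*Proof of Theorems 1 and 2.* Let $L=\log(1/|\hat F(\mathbf S)|)$. By Lemma 9, the random variable

$$Y=L-r+dm+1$$

is nonnegative. With (5), this gives $H=2\,\mathbf E[L]\ge4I-O(m)$.

For the other direction, Fact 5 gives $\sum_A|\hat G_\tau(A)|(22w)^{-|A|}\le2$. Summing over frames as before,

$$\mathbf E\Big[2^{L-r}\Delta^{-4d}(22w)^{-s}\Big]\le1+\sum_\tau2^{-r}\Delta^{-4d}\cdot2k^d2^{-r}\cdot2^r\cdot2\le9.$$

By Jensen's inequality, $\mathbf E[Y]\le O(m)+\mathbf E[s]\log(22w)$. By (4),

$$\big|L-2|\mathbf S|\big|\le Y+dm+1+2|u|+2s.$$

Taking expectations and applying Lemma 10 proves Theorem 1. The upper bound in Theorem 2 follows from it. ∎

## 5 The Exact Exponent in Mansour's Conjecture

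Theorem 1 converts degrees into coefficient sizes. It remains to find how the Fourier weight is distributed over degrees.

### 5.1 Read-k DNF Formulas

Following [KLW10], let $A_T$ indicate that $T$ is satisfied and no earlier term overlapping $T$ is satisfied. Put $z=z_f=\sum_TA_T$. Then $z(x)=0$ exactly when $f(x)=0$.

We will also apply this definition to a pair $(x,x')$ of uniform strings whose coordinate pairs $(x_i,x_i')$ are independent. A term counts as satisfied by the pair if either string satisfies it.

We use the Chen–Stein bound of [AGG89, Theorem 1]. Let $Z=\sum_\alpha X_\alpha$ be a sum of indicators. Suppose each $X_\alpha$ is independent of the family of indicators outside a set $\mathcal N_\alpha\ni\alpha$. Then

$$\big|\Pr[Z=0]-e^{-\mathbf E Z}\big|\le\sum_\alpha\sum_{\beta\in\mathcal N_\alpha}\mathbf E[X_\alpha]\,\mathbf E[X_\beta]+\sum_\alpha\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbf E[X_\alpha X_\beta].$$

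**Lemma 11.** *For a single string or for a pair, the sum $Z=\sum_{|T|\ge w_0}A_T$ satisfies*

$$\big|\Pr[Z=0]-e^{-\mathbf E Z}\big|\le8M\Delta^32^{-w_0}.$$

*Proof.* The indicator $A_T$ depends only on coordinates within distance 1 of $T$. So we may take $\mathcal N_T$ to consist of the terms of the sum within distance 2 of $T$, and there are at most $\Delta^3$ of these. Each term $T$ is satisfied with probability at most $2^{1-|T|}$. Distinct overlapping terms have $A_TA_{T'}=0$, and disjoint terms are satisfied independently. Each double sum is therefore at most $4M\Delta^32^{-w_0}$. ∎

**Lemma 12.** *For the read-$k$ sequence in Theorem 3, the measure that places mass $\hat g(S)^2$ at $|S|/w$ for each $S$ converges weakly. Its limit has mass $e^{-2\lambda}\lambda^j/j!$ at $j/2$, for $j=0,1,2,\dots$*

*Proof.* Lemma 6 gives $M\le\Delta^2$ for large $w$, and $\Delta=2^{o(w)}$. By Lemma 11, $\mathbf E[z]\to\lambda$.

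Fix $a\ge0$ and put $\rho=e^{-a/w}$. Let $x$ be uniform, and let $x'$ agree with $x$ in each coordinate independently with probability $(1+\rho)/2$. Let $z^*$ be the count for the pair. By Lemma 11,

$$\sum_S\hat g(S)^2\rho^{|S|}=\Pr[f(x)=f(x')=0]=e^{-\mathbf E[z^*]}+o(1).\tag{6}$$

Let $N=\sum A_T(x)A_{T'}(x')$, summed over ordered pairs of overlapping terms, including $T=T'$. Terms at distance more than 2 contribute nothing to the covariance of $z(x)$ and $z(x')$. So the estimates in Lemma 11 give

$$\mathbf E[N]=\mathrm{Cov}(z(x),z(x'))+o(1)=\sum_{S\ne\emptyset}\hat z(S)^2\rho^{|S|}+o(1).\tag{7}$$

When $a=0$ we have $N=z(x)$. Hence $\mathrm{Var}(z)\to\lambda$.

Consider the overlap graph on the terms satisfied by the pair. If all sums are restricted to a component that is a clique, then

$$z^*=z(x)+z(x')-N\qquad\text{and}\qquad N\ge\sum_TA_T(x)\,T(x').$$

Every term in any other component lies on an induced path of three terms. The two ends of such a path are disjoint, so the expected number of such paths is at most $4M\Delta^22^{-w}$. Each term contributes at most $\Delta$ to each quantity above. Both relations therefore hold in expectation up to $o(1)$:

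$$\mathbf E[z^*]=2\lambda-\mathbf E[N]+o(1),\qquad\mathbf E[N]\ge\lambda\Big(\frac{1+\rho}2\Big)^w-o(1)=\lambda e^{-a/2}-o(1).$$

For the matching upper bound, note that at most $\Delta^2$ of the $A_T$ depend on a given variable. Thus $\hat z(S)^2\le\Delta^2\sum_T\hat A_T(S)^2$ for $S\ne\emptyset$. Each $A_T$ is $T$ times a Boolean function of the other variables. For fixed $0<\gamma<1$, Hoeffding's inequality then gives

$$\sum_{0<|S|\le(1-\gamma)w/2}\hat z(S)^2\le\Delta^2Me^{-\gamma^2w/2}=o(1).$$

By (7), $\mathbf E[N]\le\lambda e^{-(1-\gamma)a/2}+o(1)$. Since $\gamma$ is arbitrary, $\mathbf E[N]\to\lambda e^{-a/2}$.

So (6) tends to $\exp(-2\lambda+\lambda e^{-a/2})$ for every $a\ge0$. This is the Laplace transform of the claimed limit, and the continuity theorem completes the proof. ∎

*Proof of Theorem 3 for read-$k$ formulas.* Since $\Pr[f=1]\le M\le\Delta^2$, we have $t=M2^w=2^{(1+o(1))w}$. Since $I\le2w$, the bound in Theorem 1 is $o(w)$. Together with Lemma 12, this shows that for each $b>0$ that is not an even integer,

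$$\sum_{S:\ \hat g(S)^2<t^{-b}}\hat g(S)^2\ \longrightarrow\ e^{-2\lambda}\sum_{j>b/2}\frac{\lambda^j}{j!}.$$

Approximating $f$ and approximating $g$ differ by at most one coefficient. Choose $0<b<c<b'$ with no even integer in $[b,b']$. At most $t^b$ coefficients have square at least $t^{-b}$, and keeping them gives the upper bound. Among coefficients with square below $t^{-b'}$, any $t^c+1$ have total weight $o(1)$. This gives the lower bound. ∎

### 5.2 Random DNF Formulas

Random formulas may have large read, but their random signs allow a direct argument.

*Proof of Theorem 3 for random formulas.* Two given terms share at least $q$ variables with probability at most $(w^2/n)^q\le w^{-q}$. Apply this with $q=1$ and with $q=\lceil3w/\log w\rceil$. With probability $1-o(1)$, all but an $o(1)$ fraction of pairs of terms are disjoint, and every pair shares $o(w)$ variables. Fix variable sets with these two properties.

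With independent uniform signs $\xi_{i,v}$, we have

$$g=\prod_{i=1}^t\Big(1-\frac1t-\frac1t\sum_{\emptyset\ne A\subseteq T_i}\chi_A\prod_{v\in A}\xi_{i,v}\Big).$$

Expand the product. A summand of *order* $j$ selects nonempty sets from $j$ terms, and its coefficient has magnitude $t^{-j}(1-1/t)^{t-j}$. Distinct summands are orthogonal over the signs. So the expected squared $L_2$ norm of any partial sum is the sum of its squared coefficients. For the whole sum this is $(1-1/t)^t\to e^{-1}$.

Fix $D>c/2$. Let $g'$ keep the summands of order at most $D$ whose terms are pairwise disjoint and whose selected sets all have size at least $w/3$. There are $(1+o(1))t^{2j}/j!$ of these of order $j$, each with a coefficient of magnitude $(e^{-1}+o(1))t^{-j}$. Their characters are distinct, because a term is selected exactly when the character contains at least $w/3$ of its variables. Therefore

$$\mathrm{err}_{g'}(t^c)\to e^{-2}\sum_{c/2<j\le D}\frac1{j!},\qquad\mathbf E_{\xi,x}[(g-g')^2]\to e^{-2}\sum_{j>D}\frac1{j!}.$$

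The square root of the best sparse approximation error is 1-Lipschitz in $L_2$. Letting $D\to\infty$ finishes the proof. ∎

## 6 Pseudorandomness

A distribution *$\epsilon$-fools* a function if it gives that function the same expectation as the uniform distribution, up to $\epsilon$. It is *$\beta$-biased* if it $\beta$-fools every $\chi_S$. Explicit $\beta$-biased distributions need only $O(\log(n/\beta))$ random bits [NN93].

An *$\eta$-sandwich* for $h$ is a pair of functions $h_-\le h\le h_+$ with $\mathbf E[h_+-h_-]\le\eta$. If both have spectral norm at most $K$, then every $\beta$-biased distribution $(\eta+\beta K)$-fools $h$. The next fact combines the main theorem of [DETT10] with the converse of this observation, which is also proved there.

**Fact 13** ([DETT10]). *For $\eta\le1/4$, every CNF formula with at most $N$ clauses has an $\eta$-sandwich of spectral norm $2^{O(\log^2(N/\eta)\log\log(N/\eta))}$.*

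We reduce to CNF formulas whose size is polynomial in $k$, $\log t$ and $1/\epsilon$.

*Proof of Theorem 4.* It suffices to give $g$ an $O(\epsilon)$-sandwich of norm $t^{O(\log1/\epsilon)}2^{O(\ell^2\log\ell)}$ and then rescale $\epsilon$.

*Reductions.* Let $w=\lceil\log(t/\epsilon)\rceil$ and discard the terms longer than $w$. Subtracting their sum from the lower function restores the sandwich, at a cost of $\epsilon$ in error and $t$ in norm.

Put $\lambda=\ln(1/\epsilon)$ and $w_0=10m+\log(1/\epsilon)$. Let $Z$ be as in Lemma 11, and let $g_0$ indicate that all terms shorter than $w_0$ are false. Then $g=g_0\cdot\mathbf 1[Z=0]$.

Suppose some prefix of the formula has $M\ge kw\lambda$ or $\mathbf E[Z]\ge\lambda$, and take the shortest such prefix. Each term adds at most 1 to either quantity, so this prefix satisfies

$$M\le\Delta^2\qquad\text{and}\qquad\mathbf E[Z]\le\lambda+1.\tag{8}$$

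By Lemma 6 or Lemma 11, it is false with probability at most $2\epsilon$. The constant 0 and an upper function for its negation then sandwich $g$. If there is no such prefix, the whole formula satisfies (8). So we may assume (8).

*A moment bound.* Expand

$$\mathbf E[3^Z]=\sum_{\mathcal T}2^{|\mathcal T|}\,\mathbf E\prod_{T\in\mathcal T}A_T,$$

where $\mathcal T$ ranges over sets of terms of length at least $w_0$. Only pairwise disjoint sets contribute. Join two terms if they are within distance 2. Each expectation then factors over the connected components of $\mathcal T$.

A singleton component contributes $2\,\mathbf E[A_T]$. A component $\mathcal C$ of size $j\ge2$ contributes at most $2^j\prod_{T\in\mathcal C}2^{-|T|}$. At most $\Delta^{6(j-1)}$ connected sets of size $j$ contain a given term, as one sees by walking around a spanning tree. Hence

$$\mathbf E[3^Z]\le\exp\Big(2\,\mathbf E[Z]+2M\sum_{j\ge2}(2\Delta^62^{-w_0})^{j-1}\Big)\le e^{2\lambda+3}.$$

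For $d=\lceil3\log(1/\epsilon)\rceil+5$, it follows that $\mathbf E\binom Zd\le2^{-d}\,\mathbf E[3^Z]\le\epsilon$.

*The sandwich.* Let $Q_d(Z)=\sum_{j\le d}(-1)^j\binom Zj$. This is one minus the interpolating polynomial of [KLW10]. By the Bonferroni inequalities, $g_0Q_{d-1}(Z)$ and $g_0Q_d(Z)$, in the appropriate order, form an $\epsilon$-sandwich for $g$.

Each of these two functions is a signed sum, over sets $\mathcal T$ of at most $d$ pairwise disjoint terms, of products

$$g_0\prod_{T\in\mathcal T}A_T=G_{\mathcal T}\prod_{T\in\mathcal T}T.$$

Here $G_{\mathcal T}$ is a CNF formula on the variables outside those terms, with at most $N=\Delta^22^{w_0}+d\Delta$ clauses. Apply Fact 13 on these variables with $\eta=\epsilon\Delta^{-3d}$. Replace each $G_{\mathcal T}$ by its upper or lower function, whichever preserves the inequality.

On each side this adds error at most

$$\eta\sum_{\mathcal T}\prod_{T\in\mathcal T}2^{-|T|}\le\eta(1+M)^d\le\epsilon.$$

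Since $\log(N/\eta)=O(dm)=O(\ell)$, the resulting norm is at most $(t+1)^d\,2^{O(\ell^2\log\ell)}$. ∎

## 7 Discussion

**The range of the law.** The relation $H\sim4I$ holds when $m=o(I/\log^2 2w)$ and can fail when $m=\Theta(I)$. The lower bound already holds for $m=o(I)$. The gap comes from charging $O(\log 2w)$ bits for each stray variable, and we do not know whether $m=o(I)$ suffices for the upper bound.

**The count $z_f$ for unrestricted read.** Lemma 24 of [KLW10, Revision 1] states a Poisson-type tail bound for $z_f$ that does not depend on $k$. Its proof treats conditioning on the failure of all earlier terms as equivalent to conditioning on the failure of the earlier overlapping terms. For the last term of $x_1x_2\vee x_2x_3\vee x_3x_4$, these conditional probabilities are $1/5$ and $1/6$, so we have not used that lemma. Section 6 proves an exponential moment bound when the terms are long compared with $\log(kw)$. We leave open whether every DNF formula satisfies $\mathbf E[z_f]=O(\log(1/\Pr[f=0]))$.
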